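# A SHORT PROOF OF ROBINSON'S THEOREM ON STRONGLY REGULAR GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

We prove Robinson's implicit-function theorem for strongly regular generalized equations in a normed linear space, with its original hypotheses and its original constant. One inequality gives uniqueness and the continuity estimate, and the same inequality with a geometric series gives existence. The iteration is Robinson's, but we follow it in the dual space, which is always complete. The proof therefore needs no completeness of the underlying space, and it cites no fixed-point theorem.

**1. Introduction.** Let $X$ be a real normed linear space with dual $X'$, and let $C\subset X$ be nonempty, closed and convex. We are concerned with the parametric *generalized equation*

$$0\in f(p,x)+\partial\psi_C(x), \tag{1.1}$$

in which $f$ takes values in $X'$ and $\partial\psi_C(x)$ is the normal cone to $C$ at $x$:

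$$\partial\psi_C(x):=\begin{cases}\{y\in X'\mid y(c-x)\leqslant 0\ \text{ for all } c\in C\}, & x\in C,\\ \emptyset, & x\notin C.\end{cases}$$

Variational inequalities, complementarity problems and the optimality conditions of nonlinear programming can all be put in this form.

Suppose that $x_0$ solves (1.1) for $p=p_0$, that $f$ is Fréchet differentiable in $x$, and that $f$ and this derivative are continuous at $(p_0,x_0)$. The main theorem of Robinson [6, Theorem 2.1] says that if the linearized problem has a single-valued Lipschitzian local inverse, then (1.1) has a locally unique solution for each $p$ near $p_0$. It also bounds the change in that solution by the change in $f$. Our purpose is to prove this theorem with as little apparatus as possible.

In §2 we recall the definition of strong regularity, then state and prove the theorem. In §3 we record what the proof uses and give two examples concerning completeness.

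It remains to compare the argument with earlier ones. Robinson [6] shows that a certain operator is contractive on a ball in $X$ and that it maps this ball into itself. He then invokes the contraction principle, and combines its error bound with an estimate of the operator's dependence on $p$. The contraction principle requires a complete ball, whereas the theorem assumes only that $X$ is normed. That proof thus needs a supplement, though an easy one, to reach the stated generality. The standard modern treatment, by Dontchev and Rockafellar [2], [3, §§2B and 5F], extends the theorem well beyond normal cones and differentiable functions. It too applies a contraction principle in the domain, which is taken to be finite-dimensional or complete. Ioffe [5, §4.2] treats the persistence of strong regularity within the general theory of metric regularity.

The proof below differs from the contraction proofs in two ways. First, we settle uniqueness and the estimate before existence, on a ball chosen by continuity alone. That ball need not be invariant or complete, and no error bound for fixed points is needed. Second, we obtain existence from the right-hand sides of the linearized problems rather than from their solutions. These lie in $X'$, so no completion argument is needed either.

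The ingredients are not new. The remainder $r$ and the fixed-point form of (1.1) are Robinson's. Reading the estimate directly from two fixed-point equations is standard, and is done in [3]. Summing a geometric series to keep iterates in a ball and make them converge goes back to Banach [1] and Graves [4]. That completeness of a graph can replace completeness of the domain is familiar in metric regularity [5, Theorem 3.1]. What we offer is the shortest complete arrangement of these ideas that we know for the theorem as stated. It is not a new method, and when $X$ is already complete the saving over [3] is modest.

**2. Strong regularity and the implicit-function theorem.** In this section $\Omega$ is an open subset of $X$ containing $x_0$, $P$ is a topological space containing $p_0$, and $f:P\times\Omega\to X'$. A prime on a function denotes its Fréchet derivative with respect to $x$. We first write the regularity condition of [6] with a name for the local inverse.

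DEFINITION. Let $x_0$ solve (1.1) for $p=p_0$, and let $f'(p_0,x_0)$ exist. This problem is *strongly regular at $x_0$ with Lipschitz constant $\lambda$* if there are neighborhoods $U$ of $0$ in $X'$ and $V$ of $x_0$ in $X$, and a function $s:U\to V$ that is Lipschitzian with modulus $\lambda$, such that for all $y\in U$ and $x\in V$,

$$y\in f(p_0,x_0)+f'(p_0,x_0)(x-x_0)+\partial\psi_C(x)\iff x=s(y). \tag{2.1}$$

In particular, $s(0)=x_0$.

We shall use two textbook facts, both valid in every normed space $X$. The dual $X'$ is complete. A function whose Fréchet derivative has norm at most $\delta$ throughout a convex set is Lipschitzian there with modulus $\delta$ (the mean value inequality).

THEOREM 2.1 (Robinson). *Let $f'$ exist on $P\times\Omega$, and let $f$ and $f'$ be continuous at $(p_0,x_0)$. Assume that for $p=p_0$ the problem* (1.1) *is solved by $x_0$ and is strongly regular there with Lipschitz constant $\lambda$. Then to each $\epsilon>0$ there correspond neighborhoods $N_\epsilon$ of $p_0$ and $W_\epsilon$ of $x_0$ such that* (1.1) *has exactly one solution $x(p)$ in $W_\epsilon$ whenever $p\in N_\epsilon$. These solutions satisfy*

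$$\|x(p)-x(q)\|\leqslant(\lambda+\epsilon)\,\|f(p,x(q))-f(q,x(q))\|\qquad(p,q\in N_\epsilon). \tag{2.2}$$

PROOF. Fix $\delta>0$ so small that $\lambda\delta\leqslant\frac12$ and $\lambda/(1-\lambda\delta)\leqslant\lambda+\epsilon$. Put

$$r(p,x):=f(p_0,x_0)+f'(p_0,x_0)(x-x_0)-f(p,x).$$

Both $r$ and $r'$ tend to $0$ as $(p,x)\to(p_0,x_0)$. Hence there are a neighborhood $N$ of $p_0$ and a ball $W_\epsilon\subset V\cap\Omega$ about $x_0$ such that $r\in U$ and $\|r'\|\leqslant\delta$ on $N\times W_\epsilon$.

Let $p,q\in N$ and $x,z\in W_\epsilon$. Adding $r(p,x)$ to both sides of (1.1) and using (2.1), we see that $x$ solves (1.1) if and only if $x=s(r(p,x))$. Also, the mean value inequality for $r(p,\cdot)$ gives

$$\|r(p,x)-r(q,z)\|\leqslant\delta\|x-z\|+\|f(p,z)-f(q,z)\|. \tag{2.3}$$

*Uniqueness and the estimate.* If $x$ and $z$ are solutions for $p$ and $q$ respectively, then

$$\|x-z\|=\|s(r(p,x))-s(r(q,z))\|\leqslant\lambda\delta\|x-z\|+\lambda\|f(p,z)-f(q,z)\|.$$

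By the choice of $\delta$ this yields (2.2), and for $q=p$ it yields $x=z$.

*Existence.* Choose a closed ball $B\subset U$ about $0$, of radius $\rho>0$, with $s(B)\subset W_\epsilon$. The set $N_\epsilon:=\{p\in N\mid\|r(p,x_0)\|\leqslant\rho/2\}$ is a neighborhood of $p_0$. For $p\in N_\epsilon$ put

$$y_0:=0,\qquad y_{n+1}:=r(p,s(y_n)),$$

so that $\|y_1\|\leqslant\rho/2$. By (2.3) with $q=p$, the function $r(p,s(\cdot))$ is Lipschitzian on $B$ with modulus $\frac12$. Thus if $y_0,\dots,y_n\in B$, then $\|y_{k+1}-y_k\|\leqslant2^{-k-1}\rho$ for $k\leqslant n$, and so $y_{n+1}\in B$. The sequence is therefore well defined and Cauchy. As $X'$ is complete, it converges to some $y\in B$, and $y=r(p,s(y))$. The point $x:=s(y)\in W_\epsilon$ then satisfies $x=s(r(p,x))$, so it solves (1.1). ∎

Robinson's Lipschitz bound [6, Corollary 2.2] follows as in his paper.

COROLLARY 2.2. *In the setting of Theorem* 2.1, *let $P$ lie in a normed space, and let $f(\cdot,x)$ be Lipschitzian on $N_\epsilon$ with the same modulus $\nu$ for all $x\in W_\epsilon$. Then $\|x(p)-x(q)\|\leqslant\nu(\lambda+\epsilon)\|p-q\|$ for all $p,q\in N_\epsilon$.*

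PROOF. The right side of (2.2) is at most $(\lambda+\epsilon)\nu\|p-q\|$. ∎

**3. Extensions and examples.** The normal cone entered the proof only through (2.1), and the only property of $X'$ that we used is that it is a Banach space. Theorem 2.1 and its proof therefore remain valid if $X'$ is replaced by any Banach space $Y$, and $\partial\psi_C$ by any multifunction from $X$ to $Y$, in both (1.1) and (2.1). The space $X$ may still be incomplete.

Our first example shows that strong regularity does not itself supply completeness in the domain. Let $X$ consist of the finitely supported real sequences with the $\ell^1$ norm, so that $X'=\ell^\infty$. Let $C$ be the cone of nonnegative sequences in $X$, and take

$$f(p_0,x):=x+a,\qquad a:=(0,1,1,\dots),\qquad x_0:=0.$$

The inclusion $y\in x+a+\partial\psi_C(x)$ says that $x_i=\max\{y_i-a_i,0\}$ for every $i$. For $\|y\|_\infty\leqslant1$ its only solution is

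$$s(y)=(\max\{y_1,0\},0,0,\dots),$$

so the problem is strongly regular at $x_0$ with $\lambda=1$. Yet no ball about $x_0$ is complete, and neither is the intersection of such a ball with $C$.

Our second example shows that the completeness of $Y$ cannot simply be dropped from the extension above. Keep the same $X$, take $Y=X$, and replace $\partial\psi_C$ by the zero operator. With $S$ the right shift and $e_1:=(1,0,0,\dots)$, put

$$f(p,x):=x-pSx-pe_1\qquad(p\in\mathbf R).$$

Both $f$ and $f'$ are continuous. The linearization at $(p_0,x_0)=(0,0)$ is the identity, so (2.1) holds with $s(y)=y$. However, $f(p,x)=0$ forces $x_i=p^i$ for every $i$, and for $p\neq0$ this sequence is not in $X$. The passage to the limit, which is the only use of completeness in the proof, is exactly the step that fails here.

## References

[1] Banach, S. (1922). Sur les Opérations dans les Ensembles Abstraits et leur Application aux Équations Intégrales. *Fund. Math.* **3** 133–181.

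[2] Dontchev, A. L. and Rockafellar, R. T. (2009). Robinson's Implicit Function Theorem and Its Extensions. *Math. Programming* **117** 129–147.

[3] ——— and ———. (2014). *Implicit Functions and Solution Mappings: A View from Variational Analysis*, 2nd ed. Springer, New York.

[4] Graves, L. M. (1950). Some Mapping Theorems. *Duke Math. J.* **17** 111–114.

[5] Ioffe, A. D. (2015). Metric Regularity. Theory and Applications: A Survey. arXiv:1505.07920.

[6] Robinson, S. M. (1980). Strongly Regular Generalized Equations. *Math. Oper. Res.* **5** 43–62.
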